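\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sum}{\mathrm{Sum}}

\title{Bounded and Minimax-Optimal Regret for Private Decentralized Learning over Heterogeneous Wireless Multicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study decentralized learning of a strongly convex objective over a wireless network with asymmetric gains and unequal power budgets, under a fixed limit on the privacy leakage of each iteration. Ziaeddini, Yakimenka and Kliewer recently gave a cumulative regret bound of $O(K^3m\log T)$ for $K$ nodes, model dimension $m$ and horizon $T$. We show that the regret need not grow with $T$, and we determine its minimax value up to absolute constants on every connected network and for every horizon. For $G$-Lipschitz, $\mu$-strongly convex losses, $n$ records per node, network diameter $D$ and per-iteration R\'enyi privacy level $\rho$, this value is
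\[
\Theta\Big(\frac{KG^2}{\mu}\Big[\min\{T,D\}+B\ln\big(1+\min\{T/B,Kn\}\big)\Big]\Big).
\]
Here $B=m/(\rho K^2n^2)$ if curious nodes act individually, and $B=m/(\rho Kn^2)$ if they may collude. The regret also remains bounded when the receivers have noise of any fixed power and each node evaluates only one sample loss and gradient per iteration.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} decentralized learning (DL), devices train a common model by communicating with their neighbors. On a wireless medium, simultaneous transmissions add up at each receiver, and over-the-air computation (OAC) uses this addition to aggregate updates. The transmitted signals depend on private data, so the nodes perturb them to obtain differential privacy (DP). We ask how much cumulative optimization error this perturbation must cause when the leakage of every iteration is capped.

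The closest work is that of Ziaeddini, Yakimenka and Kliewer \cite{ZYK}, which extends \cite{ZYK25} and builds on \cite{Xiong}. Their nodes divide transmit power between the model and Gaussian noise, and run projected gradient descent with the row-stochastic weights induced by the channel. Each iteration is $(\epsilon,\delta)$-DP against a curious neighbor. Their main result \cite[Theorem~2]{ZYK} bounds the expected regret of each node by
\begin{equation}\label{eq:old}
U_1+U_2(1+\log T),\qquad U_2=O\big(K^3mG^2\ln(1.25/\delta)\big),
\end{equation}
where the constants also depend on $\epsilon$, $\mu$, the channel gains and the mixing rate.

Logarithmic growth is the usual benchmark for strongly convex losses. It is nearly optimal against adversarial losses in networks \cite{Wan}, and it is unavoidable when the losses are sampled from an unknown distribution \cite{HK}. Correspondingly, the optimal last-iterate error of the projected decentralized stochastic subgradient method has order $1/T$ \cite{Wu}. Another line of work fixes a total privacy budget and studies the final model. Optimal rates are known with a trusted curator \cite{BST} and with an untrusted server \cite{LR,Gao}. On graphs, the curator's rate has been obtained with pairwise secrets \cite{Decor} and under a spectral condition on the gossip matrix \cite{KK}. Clipping gradient residuals or differences has been used to improve private gradient methods \cite{Clip21,Fan}.

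These results leave three questions open in the model of \cite{ZYK}. First, is $\log T$ necessary when the objective is static and the noise is introduced by the nodes themselves? Second, how does the best regret depend on the network and the privacy level? Third, what happens under receiver noise of constant power, given that \eqref{eq:old} uses noise that decays with the step size?

Our contributions are as follows.
\begin{itemize}
\item We give an algorithm in which each iteration is a Gaussian mechanism with the calibration used in \cite{ZYK}, and whose regret satisfies
\begin{equation}\label{eq:new}
\sup_{T\ge1}\E[\mathcal R_j(T)]=O\Big(\frac{G^2}{\mu}\Big[KD+\frac{m\ln(1.25/\delta)\ln(Kn)}{Kn^2\epsilon^2}\Big]\Big)
\end{equation}
with an absolute constant (Theorems~\ref{thm:privacy} and~\ref{thm:upper}). Already for $n=1$, the factor $K^3\log T$ multiplying $m$ in \eqref{eq:old} becomes $(\ln K)/K$. The gains and the mixing rate do not appear.
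\item We prove a matching lower bound for every network, horizon and privacy level, with and without collusion (Theorem~\ref{thm:lower}).
\item We obtain bounded regret at every positive signal-to-noise ratio, with one sample evaluation per node and iteration (Theorem~\ref{thm:noisy}).
\end{itemize}

The reason $\log T$ can be avoided is that privacy noise scales with the sensitivity of a message, and the sender controls that sensitivity. A node that repeatedly sends the clipped error of a public gradient estimate can halve the clipping radius, and hence the noise, at no extra leakage per iteration. This device comes from feedback coding \cite{SK} and from iterative private mean estimation \cite{CoinPress}. We combine it with Moreau smoothing and restarted acceleration \cite{Lan,GL}, tools already used for private learning in \cite{LR,Gao}. Our aggregation uses zero-sum masks in the spirit of \cite{GKC}, generated by simultaneous transmission as in cooperative jamming \cite{TY}. The converse adapts fingerprinting \cite{BSU}, the score decomposition for interactive protocols \cite{BCO}, and the propagation argument of \cite{Scaman}.

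Section~\ref{sec:prelim} gives the background, and Section~\ref{sec:model} specifies the model. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes, and the longer proofs are in the appendices.

\section{Background and Preliminaries}\label{sec:prelim}
\subsection{Wireless DL via OAC}
Each of $K\ge2$ nodes holds a dataset $\mathcal D_i$ of $n$ records. The nodes seek
\[
\x^*=\arg\min_{\x\in\Omega}F(\x),\qquad F=\sum_{i=1}^Kf_i,\qquad f_i(\x)=\frac1n\sum_{\xi\in\mathcal D_i}\ell(\x;\xi),
\]
where $\Omega\subset\mathbb R^m$. We write $\Pi_\Omega$ for Euclidean projection onto $\Omega$, and $\operatorname{clip}_r$ for projection onto the centered ball of radius $r$.

In iteration $t=1,2,\dots$, node $j$ multicasts one vector $\tilde\x_{j,t}\in\mathbb R^m$, subject to $\E\|\tilde\x_{j,t}\|^2\le mP_j$ with $P_j>0$. Nodes are full duplex, and node $i$ receives
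\begin{equation}\label{eq:channel}
\mathbf y_{i,t}=\sum_{j}h_{ji}\tilde\x_{j,t}.
\end{equation}

\subsection{Differential Privacy}
Two collections of datasets are \emph{neighboring at $j$} if they differ by the replacement of one record of $\mathcal D_j$. Two distributions are \emph{$\rho$-close} if their R\'enyi divergences of order $a$, in both directions, are at most $a\rho$ for all $a>1$ \cite{BS}.

A \emph{Gaussian pair of level $\rho$} consists of two Gaussian distributions with the same, possibly singular, covariance and with Kullback--Leibler (KL) divergence at most $\rho$. Such a pair is $\rho$-close. A Gaussian mechanism with sensitivity $\Delta$ and variance $\sigma^2$ has level $\Delta^2/(2\sigma^2)$. The calibration $\sigma=\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ of \cite{ZYK} therefore corresponds to
\begin{equation}\label{eq:rho}
\rho=\frac{\epsilon^2}{4\ln(1.25/\delta)}.
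\end{equation}
For $0<\epsilon<1$, a Gaussian pair of this level satisfies the $(\epsilon,\delta)$-DP inequalities \cite[Theorem~A.1]{DR}.

\section{System Model}\label{sec:model}
As in \cite{ZYK}, the graph on $\mathcal V=\{1,\dots,K\}$ is fixed and connected, and its links are bidirectional. The gains $h_{ij}$ and $h_{ji}$ of a link are positive and may differ. All other gains are zero. The graph has diameter $D$. The gains, power budgets and problem parameters are public. Following \cite{ZYK}, we omit receiver noise from \eqref{eq:channel}; it is restored in Section~\ref{sec:noisy}.

The \emph{view} $V_{i,t}$ of node $i$ consists of its dataset together with its random draws and received signals in iterations $1,\dots,t$. Different nodes draw independently, and no secrets are shared in advance. The signal $\tilde\x_{i,t}$ is a function of $V_{i,t-1}$ and the fresh draws of node $i$. The model $\x_{i,t}\in\Omega$ is a function of $V_{i,t-1}$.

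An \emph{observer} is a set $C$ of honest-but-curious nodes, with joint view $V_{C,t}$. In the \emph{individual model} the observers are the single nodes, as in \cite{ZYK}. In the \emph{collusion model} they are all nonempty proper subsets of $\mathcal V$.

\begin{definition}\label{def:private}
A protocol is \emph{$\rho$-private per iteration} if, for every observer $C$, every two collections neighboring at a node outside $C$, and every $t$, the two conditional distributions of $V_{C,t}$ given $V_{C,t-1}$ are almost surely $\rho$-close.
\end{definition}

Conditioning on the past is what allows the guarantees of successive iterations to be composed. To treat both models together, put $\kappa=1$ in the individual model and $\kappa=K$ in the collusion model, and define
\begin{equation}\label{eq:Phi}
B=\frac{\kappa m}{\rho K^2n^2},\qquad
\Phi(T)=\min\{T,D\}+B\ln\big(1+\min\{T/B,Kn\}\big).
\end{equation}

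\section{Proposed Algorithm}\label{sec:alg}
All communication takes place through one routine, $\Sum(\mathbf u,\Delta,L)$. Node $j$ supplies a vector $\mathbf u_j$ with $\|\mathbf u_j\|\le G$. The public parameters are a sensitivity bound $\Delta$ and a number $L$ of independent copies.

Define the $K\times K$ matrix $\Lambda$ by $\Lambda_{jk}=h_{kj}$ for $j\ne k$ and $\Lambda_{jj}=-\sum_kh_{jk}$. Each of its columns sums to zero. Let $\Lambda_{-i}$ be $\Lambda$ with row and column $i$ deleted; Lemma~\ref{lem:laplace} shows that it is invertible. Set
\begin{equation}\label{eq:variances}
\chi=\max_i\|\Lambda_{-i}^{-1}\|_2,\qquad \nu^2=\frac{\chi^2\Delta^2}{\rho},\qquad \sigma^2=\frac{2\kappa\Delta^2}{K\rho}.
\end{equation}
Let the layer $\mathcal L_l$ contain the nodes at distance $l$ from node $1$, for $0\le l\le R$, where $R\le D$ is the largest such distance. One copy consists of the following $2R+1$ moves.
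\begin{enumerate}
\item \textbf{Masking.} Every node $j$ draws $\mathbf w_j\sim\mathcal N(\mathbf0,\nu^2\mathbf I)$ and $\boldsymbol\eta_j\sim\mathcal N(\mathbf0,\sigma^2\mathbf I)$, and multicasts $\mathbf w_j$. From what it receives, it forms
\[
\mathbf z_j=\sum_kh_{kj}\mathbf w_k-\Big(\sum_kh_{jk}\Big)\mathbf w_j=(\Lambda\mathbf w)_j,
\qquad \tilde{\mathbf u}_j=\mathbf u_j+\boldsymbol\eta_j+\mathbf z_j.
\]
\item \textbf{Upward moves.} For $l=R,\dots,1$, each $j\in\mathcal L_l$ multicasts $\mathbf a_j/\sum_{k\in\mathcal L_{l-1}}h_{jk}$. Here $\mathbf a_j$ is $\tilde{\mathbf u}_j$ plus the signal, if any, that $j$ received from $\mathcal L_{l+1}$.
\item \textbf{Downward moves.} For $l=0,\dots,R-1$, all nodes of $\mathcal L_l$ multicast the vector $\mathbf a_1$ formed at node $1$. Each $k\in\mathcal L_{l+1}$ recovers it by dividing its received signal by $\sum_{j\in\mathcal L_l}h_{jk}$.
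\end{enumerate}

The copies are pipelined in frames of seven iterations. Copy $c\in\{1,\dots,L\}$ starts in frame $c$ and makes one move per frame. One iteration of each frame is used for masking, three for upward moves and three for downward moves. Within each group of three, layer $l$ uses the iteration indexed by $l\bmod3$. The routine returns the average of the $L$ values of $\mathbf a_1$. Every signal has a second moment bounded in terms of public quantities. We multiply all signals by a common public factor, undone at the receivers, so that every power constraint holds.

The optimization runs in stages $s=1,2,\dots$, with parameters
\begin{equation}\label{eq:params}
\lambda_s=4^s\mu,\qquad N_s=2^{s+3},\qquad H_s=2s+4,\qquad s_0=\lceil4\log_2(Kn)\rceil.
\end{equation}
Given a common query point $\mathbf q\in\Omega$ in stage $s$, node $i$ computes
\begin{equation}\label{eq:prox}
\mathbf p_i(\mathbf q)=\arg\min_{\mathbf y\in\Omega}\Big\{f_i(\mathbf y)+\frac{\lambda_s}2\|\mathbf y-\mathbf q\|^2\Big\},\qquad
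\mathbf g_i(\mathbf q)=\lambda_s\big(\mathbf q-\mathbf p_i(\mathbf q)\big).
\end{equation}
The nodes then form a common estimate $\hat{\mathbf g}$ of $K^{-1}\sum_i\mathbf g_i(\mathbf q)$ in one of two ways.

\emph{Averaging, for $s\le s_0$.} With inputs $\mathbf u_i=\mathbf g_i(\mathbf q)$, they set
\[
\hat{\mathbf g}=K^{-1}\,\Sum\big(\mathbf u,\,2G/n,\,\lceil4BN_s\rceil\big).
\]

\emph{Refinement, for $s>s_0$.} They treat the nodes $i\in\mathcal V$ in turn. Starting from $\mathbf c_i=\mathbf0$, for $r=G,G/2,\dots,2^{1-H_s}G$ they update
\begin{equation}\label{eq:refine}
\mathbf c_i\leftarrow\mathbf c_i+\Sum\big(\mathbf u,\,2r,\,\lceil64\kappa(m+6H_s)/\rho\rceil\big),
\end{equation}
where $\mathbf u_i=\operatorname{clip}_r(\mathbf g_i(\mathbf q)-\mathbf c_i)$ and all other inputs are zero. They then set $\hat{\mathbf g}=K^{-1}\sum_i\operatorname{clip}_G(\mathbf c_i)$.

Algorithm~\ref{alg:main} uses these estimates in an accelerated recursion. It does not need to know $T$.

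\begin{algorithm}[ht]
\caption{Private DL by Averaging and Refinement (run at every node)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $\x^{(0)}=\mathbf0$
\For{$s=1,2,\dots$}
\State Hold the model $\x_{j,t}=\x^{(s-1)}$ in every iteration $t$ of this stage
\State $\mathbf v_0=\bar{\mathbf v}_0=\x^{(s-1)}$
\For{steps $k=1,\dots,N_s$}
\State $\mathbf q_k=\big((k-1)\bar{\mathbf v}_{k-1}+2\mathbf v_{k-1}\big)/(k+1)$
\State Obtain $\hat{\mathbf g}_k$ at $\mathbf q_k$, by averaging if $s\le s_0$ and by refinement otherwise
\State $\mathbf v_k=\Pi_\Omega\big(\mathbf v_{k-1}-k\hat{\mathbf g}_k/(4\lambda_s)\big)$
\State $\bar{\mathbf v}_k=\big((k-1)\bar{\mathbf v}_{k-1}+2\mathbf v_k\big)/(k+1)$
\EndFor
\State $\x^{(s)}=\bar{\mathbf v}_{N_s}$
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis uses three assumptions, none of which requires smoothness.
\begin{assumption}\label{as:strong}
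Each $f_i$ is $\mu$-strongly convex on $\Omega$.
\end{assumption}
\begin{assumption}\label{as:set}
The set $\Omega$ is compact and convex, and it contains $\mathbf0$.
\end{assumption}
\begin{assumption}\label{as:lip}
For every possible record $\xi$, the loss $\ell(\cdot\,;\xi)$ is convex and $G$-Lipschitz on $\Omega$.
\end{assumption}
If only the local objectives are known to be convex and $G$-Lipschitz, or if the datasets have different sizes, one may regard each whole dataset as one record and take $n=1$. This gives the sensitivity $2G$ used in \cite{ZYK} and protects entire datasets.

Performance is measured by the regret of \cite{ZYK},
\[
\mathcal R_j(T)=\sum_{t=1}^T\big(F(\x_{j,t})-F(\x^*)\big).
\]
The sum includes every channel iteration, also those spent on masking and relaying.

\section{Theoretical Analysis}\label{sec:analysis}
We first prove privacy, and then bound the regret from above and below. Constants in $O(\cdot)$ are absolute unless stated otherwise.

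\subsection{Privacy}
\begin{lemma}\label{lem:laplace}
Every $\Lambda_{-i}$ is invertible.
\end{lemma}
\begin{IEEEproof}
Suppose $c^\top\Lambda_{-i}=0$, and extend $c$ by $c_i=0$. Then $\sum_jh_{kj}(c_j-c_k)=0$ for every $k\ne i$. If $c$ attains a positive maximum at $k$, it therefore attains it at all neighbors of $k$. By connectivity it attains it at $i$, a contradiction. The same argument applies to $-c$, so $c=0$.
\end{IEEEproof}

\begin{lemma}\label{lem:sum}
The call $\Sum(\mathbf u,\Delta,L)$ takes $7(L+2R)$ iterations. All nodes obtain the same output, which is distributed as $\mathcal N\big(\sum_j\mathbf u_j,\,\frac{2\kappa\Delta^2}{\rho L}\mathbf I\big)$. No received signal mixes different copies.
\end{lemma}
\begin{IEEEproof}
In one frame, each layer makes at most one upward and one downward move. The neighbors of a node lie in three consecutive layers, and these use different iterations. Hence copies do not mix.

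In an upward move, the signals received in $\mathcal L_{l-1}$ add up to $\sum_{j\in\mathcal L_l}\mathbf a_j$. Thus $\mathbf a_1=\sum_j\tilde{\mathbf u}_j=\sum_j(\mathbf u_j+\boldsymbol\eta_j)$, because $\sum_j\mathbf z_j=\mathbf0$. The average of $L$ copies has variance $K\sigma^2/L$ per coordinate. The last copy ends in frame $L+2R$.
\end{IEEEproof}

Let $f_{i,s}(\mathbf q)$ be the minimum value in \eqref{eq:prox}. This Moreau envelope is convex, its gradient is $\mathbf g_i$, and $\mathbf g_i$ is $\lambda_s$-Lipschitz \cite[Sec.~6.7]{Beck}.

\begin{lemma}\label{lem:moreau}
On $\Omega$ we have $f_i-G^2/(2\lambda_s)\le f_{i,s}\le f_i$ and $\|\mathbf g_i\|\le G$. Replacing one record changes $\mathbf g_i(\mathbf q)$ by at most $2G/n$ in norm.
\end{lemma}
\begin{IEEEproof}
The choice $\mathbf y=\mathbf q$ gives $f_{i,s}\le f_i$. The lower bound follows from $\lambda_sr^2/2-Gr\ge-G^2/(2\lambda_s)$.

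Suppose that $\phi$ and $\phi+\psi$ are $\lambda_s$-strongly convex on $\Omega$, with minimizers $\mathbf p$ and $\mathbf p'$. Adding their quadratic growth inequalities gives $\lambda_s\|\mathbf p-\mathbf p'\|^2\le\psi(\mathbf p)-\psi(\mathbf p')$. So $\lambda_s\|\mathbf p-\mathbf p'\|$ is at most the Lipschitz constant of $\psi$. For the norm bound, take $\phi=\frac{\lambda_s}2\|\cdot-\mathbf q\|^2$ and $\psi=f_i$. For the sensitivity, take $\phi$ to be the objective in \eqref{eq:prox} and $\psi=(\ell(\cdot\,;\xi')-\ell(\cdot\,;\xi))/n$.
\end{IEEEproof}

\begin{theorem}\label{thm:privacy}
Under Assumptions~\ref{as:set} and~\ref{as:lip}, Algorithm~\ref{alg:main} is $\rho$-private per iteration in the model specified by $\kappa$. The conditional distributions in Definition~\ref{def:private} form Gaussian pairs of level $\rho$.
\end{theorem}
\begin{IEEEproof}
Fix an observer $C$, two collections neighboring at $j\notin C$, and a call of $\Sum$. The view of $C$ before the call determines the outputs of all earlier calls. Given this view, the inputs $\mathbf u$ and $\mathbf u'$ under the two collections are deterministic, and they differ only in $\mathbf d=\mathbf u_j'-\mathbf u_j$. We have $\|\mathbf d\|\le\Delta$, by Lemma~\ref{lem:moreau} during averaging and by clipping during refinement. The randomness of the call is independent of the past.

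\emph{One copy.} Let $\zeta=(\mathbf w_k,\boldsymbol\eta_k)_{k\in\mathcal V}$, and let $Y(\mathbf u,\zeta)$ list everything that $C$ draws or receives in one copy. The map $Y$ is linear. It is determined by the draws of $C$, the vectors $(\mathbf z_i)_{i\in C}$ and the vectors $(\tilde{\mathbf u}_k)_{k\in\mathcal V}$. We construct a deterministic shift $\zeta^\circ$ such that
\begin{equation}\label{eq:shift}
Y(\mathbf u',\zeta+\zeta^\circ)=Y(\mathbf u,\zeta),\qquad \KL(\zeta+\zeta^\circ\,\|\,\zeta)\le\rho.
\end{equation}

In the collusion model, shift $\boldsymbol\eta_j$ by $-\mathbf d$. No transmitted signal changes, and the divergence is $\|\mathbf d\|^2/(2\sigma^2)\le\rho$.

In the individual model, let $C=\{i\}$. Shift $\boldsymbol\eta_k$ by $-\mathbf d/(K-1)$ for every $k\ne i$, and put
\[
\mathbf b_k=\frac{\mathbf d}{K-1}-\mathbf 1\{k=j\}\,\mathbf d\qquad(k\ne i).
\]
Then $\sum_k\mathbf b_k=\mathbf0$ and $\sum_k\|\mathbf b_k\|^2\le\|\mathbf d\|^2$. Keep $\mathbf w_i$ fixed and shift $(\mathbf w_k)_{k\ne i}$ by $\Lambda_{-i}^{-1}\mathbf b$. This shifts $\mathbf z_k$ by $\mathbf b_k$ for $k\ne i$, and it leaves $\mathbf z_i=-\sum_{k\ne i}\mathbf z_k$ unchanged. The changes in $\mathbf u_k$, $\boldsymbol\eta_k$ and $\mathbf z_k$ cancel in every $\tilde{\mathbf u}_k$. By \eqref{eq:variances}, the divergence is at most
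\[
\frac{\|\mathbf d\|^2}{2(K-1)\sigma^2}+\frac{\chi^2\|\mathbf d\|^2}{2\nu^2}\le\frac{K\rho}{4(K-1)}+\frac\rho2\le\rho.
\]
This proves \eqref{eq:shift}. By data processing, the distributions of $Y(\mathbf u,\zeta)$ and $Y(\mathbf u',\zeta)$ form a Gaussian pair of level $\rho$.

\emph{One iteration.} Write $Y=(Y_1,Y_2,\dots)$, where $Y_a$ is observed in the $a$th iteration counted from the start of the copy. The two conditional distributions of $Y_a$ given $Y_1,\dots,Y_{a-1}$ are Gaussian with equal covariance. Their means differ by a constant vector, so their KL divergence is a constant $\rho_a$. The chain rule gives $\sum_a\rho_a\le\rho$.

The copies are independent and identically distributed, and by Lemma~\ref{lem:sum} they are observed separately. They start at different times, so in any given iteration they have different indices $a$. The conditional distributions for that iteration are thus Gaussian with equal covariance, and their divergence is a sum of $\rho_a$ over distinct indices. This sum is at most $\rho$.
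\end{IEEEproof}

With $\kappa=K$, the same proof covers an eavesdropper who records every transmitted signal separately, because the shift changes none of them.

\subsection{Privacy Composition and Accounting}
By adaptive composition \cite{BS}, Definition~\ref{def:private} implies that the complete views after $t$ iterations are $\rho t$-close. They therefore satisfy $(\rho t+2\sqrt{\rho t\ln(1/\bar\delta)},\bar\delta)$-DP for every $\bar\delta\in(0,1)$, and
\begin{equation}\label{eq:cumulative}
\KL(V_{C,t}\,\|\,V'_{C,t})\le\rho t\qquad\text{for all }t.
\end{equation}
The R\'enyi leakage thus grows linearly in $t$, as in \cite{ZYK}. That paper reduces the slope by subsampling, while our results hold for every slope $\rho>0$.

\begin{remark}
A per-iteration guarantee is weaker than a fixed total budget. In particular, a complete refinement step reveals the vectors $\mathbf g_i(\mathbf q)$ accurately, although each of its iterations obeys the cap. Unbounded cumulative leakage is shared by all protocols with sublinear regret, since they eventually distinguish neighboring collections that have different minimizers.
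\end{remark}

\subsection{Convergence Rate}
Let $\mathbf e_k=\hat{\mathbf g}_k-K^{-1}\sum_i\mathbf g_i(\mathbf q_k)$ be the estimation error in step $k$ of stage $s$, and put $\beta_s=4^{-s}G/8$.

\begin{lemma}\label{lem:error}
Conditionally on everything before step $k$, averaging satisfies
\begin{equation}\label{eq:unbiased}
\E\,\mathbf e_k=\mathbf0,\qquad \E\|\mathbf e_k\|^2\le2G^2/N_s,
\end{equation}
and refinement satisfies
\begin{equation}\label{eq:accurate}
\E\|\mathbf e_k\|^2\le\beta_s^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For averaging, Lemma~\ref{lem:sum} gives mean zero and $\E\|\mathbf e_k\|^2=8BG^2/\lceil4BN_s\rceil$.

For refinement, write $H=H_s$. The noise in \eqref{eq:refine} has variance at most $r^2/(8(m+6H))$ per coordinate. Let $W$ be chi-squared with $m$ degrees of freedom. The noise exceeds $r/2$ in norm with probability at most
\[
\Pr[W>2m+12H]\le\E[e^{W/4}]\,e^{-m/2-3H}=(2/e)^{m/2}e^{-3H}\le16^{-H}.
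\]
Suppose that $\|\mathbf g_i-\mathbf c_i\|\le r$ before an update, as is true initially. Then clipping is inactive, and the error after the update equals the noise. By induction, the final error is at most $2^{-H}G$, except with probability at most $H16^{-H}$. Applying $\operatorname{clip}_G$ does not increase the error, and it always bounds it by $2G$. Hence
\[
\E\|\operatorname{clip}_G(\mathbf c_i)-\mathbf g_i\|^2\le(4^{-H}+4H16^{-H})G^2\le2\cdot4^{-H}G^2\le\beta_s^2.
\]
Jensen's inequality for the average over $i$ gives \eqref{eq:accurate}.
\end{IEEEproof}

\begin{lemma}\label{lem:stage}
Let Assumptions~\ref{as:strong}--\ref{as:lip} hold. Suppose that, within each stage, the estimates either all satisfy \eqref{eq:unbiased} or all satisfy \eqref{eq:accurate}. Then
\[
\E\big[F(\x^{(s)})-F(\x^*)\big]\le2\cdot4^{-s}KG^2/\mu\qquad\text{for all }s\ge0.
\]
\end{lemma}

These lemmas lead to the main theorem.

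\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that, under Assumptions~\ref{as:strong}--\ref{as:lip}, Algorithm~\ref{alg:main} satisfies
\[
\E[\mathcal R_j(T)]\le C_0\frac{KG^2}{\mu}\Phi(T)\le C_0\frac{G^2}{\mu}\Big(KD+\frac{\kappa m\ln(1+Kn)}{\rho Kn^2}\Big)
\]
for every network, every $\rho>0$, every node $j$ and every $T\ge1$.
\end{theorem}

Lemma~\ref{lem:stage} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}. Taking $\kappa=1$ and using \eqref{eq:rho} gives \eqref{eq:new}. In units of $KG^2/\mu$, each averaging stage is charged about $B$ for privacy, so averaging alone would give a bound of order $\log T$. The charges for refinement form a convergent series. The switch at $s_0$ makes the remaining part of that series $O(D+B)$.

The next statement improves the $O(\log T/T)$ bound on the best iterate in \cite[Corollary~1]{ZYK}.

\begin{corollary}\label{cor:last}
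With all other parameters fixed, $\E[F(\x_{j,T})-F(\x^*)]=O(\ln^4T/T^2)$ as $T\to\infty$.
\end{corollary}
\begin{IEEEproof}
By Lemma~\ref{lem:sum}, stage $s$ lasts at least $2^s$ and at most $O(s^22^s)$ iterations. If $T$ belongs to stage $s$, then $s=O(\ln T)$ and $2^{-s}=O(s^2/T)$. Now apply Lemma~\ref{lem:stage}.
\end{IEEEproof}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\Omega$ be the centered ball of radius $G/(2\mu)$, and let $\ell(\x;\xi)=\frac\mu2\|\x-\xi\|^2$ for $\xi\in\Omega$. Fix any network, either observer model and any $T\ge1$. For every protocol satisfying \eqref{eq:cumulative} for all observers and all collections neighboring outside the observer, there are datasets and a node $j$ such that
\[
\E[\mathcal R_j(T)]\ge c_0\frac{KG^2}{\mu}\Phi(T).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. These instances satisfy Assumptions~\ref{as:strong}--\ref{as:lip}, and the protocol may know $T$ and use unlimited power and computation. Theorems~\ref{thm:privacy}--\ref{thm:lower} thus show that the minimax value of $\max_j\E[\mathcal R_j(T)]$ under Definition~\ref{def:private} is $\Theta(KG^2\Phi(T)/\mu)$ on each network. In particular, the factor $\ln(Kn)$ is necessary. The converse concerns the R\'enyi constraint met by the Gaussian mechanism. We do not claim it for arbitrary $(\epsilon,\delta)$-DP mechanisms.

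\subsection{Effect of Channel Noise and Limited Data Access}\label{sec:noisy}
Algorithm~\ref{alg:main} uses a noiseless channel and solves \eqref{eq:prox} exactly, whereas the method of \cite{ZYK} computes one mini-batch gradient per iteration. Bounded regret depends on neither idealization.

\begin{theorem}\label{thm:noisy}
Let Assumptions~\ref{as:strong}--\ref{as:lip} hold. Add independent $\mathcal N(\mathbf0,\tau^2\mathbf I)$ noise to \eqref{eq:channel}, and let $\Gamma$ be the minimum of $h_{ij}^2P_i/\tau^2$ over all links. Allow each node to evaluate the loss and a subgradient for only one record at one point per iteration. Then there is a protocol that meets the power constraints and satisfies, for every $j$,
\[
\sup_{T\ge1}\E[\mathcal R_j(T)]=O\Big(\frac{KG^2}{\mu}\Big[nm+K\Big(1+\frac m\rho\Big)\Big(1+\frac1\Gamma\Big)\ln^2(Km)\Big]\Big).
\]
Given all earlier transmitted and received signals, its transmission in each iteration is a Gaussian mechanism of level $\rho$. Consequently, the views of any coalition after $t$ iterations are $\rho t$-close.
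\end{theorem}

The proof is in Appendix~\ref{app:noisy}. The theorem limits access to the data but not internal arithmetic, and we do not claim that its bound is optimal.

\section{Conclusion}\label{sec:conclusion}
Under a fixed per-iteration privacy level, strongly convex DL over a wireless multicast network has bounded regret. In the noiseless model, we determined the minimax regret up to absolute constants. Its privacy term grows logarithmically only until $T$ is of order $KnB$, and the topology enters only through the diameter. The results are theoretical, and the constants have not been optimized. The optimal dependence on receiver noise and on the number of gradient evaluations remains open.

\appendices
\section{Proof of Convergence}\label{app:upper}
Put $f=F/K$ and $E_s=4^{-s}G^2/\mu=G^2/\lambda_s$. For $\x\in\Omega$ we have $\frac\mu2\|\x-\x^*\|^2\le f(\x)-f(\x^*)\le G\|\x-\x^*\|$. Therefore
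\begin{equation}\label{eq:trivial}
\|\x-\x^*\|\le2G/\mu,\qquad f(\x)-f(\x^*)\le2E_0.
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:stage}]
We show by induction that $\E[f(\x^{(s)})-f(\x^*)]\le2E_s$. The case $s=0$ is \eqref{eq:trivial}. Fix $s\ge1$, and write $\lambda=\lambda_s$, $N=N_s$, $\phi=K^{-1}\sum_if_{i,s}$ and $A_k=k(k+1)/2$. The one-step estimate follows \cite{Lan}.

The recursion gives $A_k\bar{\mathbf v}_k=A_{k-1}\bar{\mathbf v}_{k-1}+k\mathbf v_k$ and $\bar{\mathbf v}_k-\mathbf q_k=(k/A_k)(\mathbf v_k-\mathbf v_{k-1})$. Apply $\lambda$-smoothness at $\mathbf q_k$, use $k^2/A_k\le2$, and bound the tangent plane at $\mathbf q_k$ by $\phi$ at the points $\bar{\mathbf v}_{k-1}$ and $\x^*$. This gives
\[
A_k\phi(\bar{\mathbf v}_k)\le A_{k-1}\phi(\bar{\mathbf v}_{k-1})+k\phi(\x^*)
+k\langle\hat{\mathbf g}_k-\mathbf e_k,\mathbf v_k-\x^*\rangle+\lambda\|\mathbf v_k-\mathbf v_{k-1}\|^2.
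\]
The optimality condition of the projection gives
\[
k\langle\hat{\mathbf g}_k,\mathbf v_k-\x^*\rangle\le2\lambda\big(\|\mathbf v_{k-1}-\x^*\|^2-\|\mathbf v_k-\x^*\|^2-\|\mathbf v_k-\mathbf v_{k-1}\|^2\big),
\]
and Young's inequality gives
\[
-k\langle\mathbf e_k,\mathbf v_k-\x^*\rangle\le-k\langle\mathbf e_k,\mathbf v_{k-1}-\x^*\rangle+\frac{k^2\|\mathbf e_k\|^2}{4\lambda}+\lambda\|\mathbf v_k-\mathbf v_{k-1}\|^2.
\]
We combine these three inequalities and sum over $k$. Using $\sum_{k\le N}k^2\le NA_N$ and Lemma~\ref{lem:moreau}, we obtain
\begin{equation}\label{eq:stage}
\begin{aligned}
\E[f(\x^{(s)})-f(\x^*)]\le{}&\frac{2\lambda}{A_N}\E\|\x^{(s-1)}-\x^*\|^2+\frac{G^2}{2\lambda}\\
&+\frac N{4\lambda}\max_k\E\|\mathbf e_k\|^2-\sum_{k=1}^N\frac k{A_N}\E\langle\mathbf e_k,\mathbf v_{k-1}-\x^*\rangle.
\end{aligned}
\end{equation}
By strong convexity and the induction hypothesis, $\E\|\x^{(s-1)}-\x^*\|^2\le16E_s/\mu$. Since $A_N\ge32\cdot4^s$, the first term of \eqref{eq:stage} is at most $E_s$. The second equals $E_s/2$.

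Under \eqref{eq:unbiased}, the third term is at most $E_s/2$ and the fourth vanishes. Under \eqref{eq:accurate}, the third is at most $E_s/4$ because $N\beta_s^2\le G^2$, and the fourth is at most $2G\beta_s/\mu=E_s/4$ by \eqref{eq:trivial}. In both cases the total is at most $2E_s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $T_s$ be the duration of stage $s$, which is deterministic. By Lemmas~\ref{lem:error} and~\ref{lem:stage},
\begin{equation}\label{eq:regretsum}
\E[\mathcal R_j(T)]\le\frac{8KG^2}{\mu}\sum_{s\text{ begun by time }T}4^{-s}T_s.
\end{equation}

For $s\le s_0$, Lemma~\ref{lem:sum} gives $T_s=7N_s(\lceil4BN_s\rceil+2R)$. Hence $T_s\ge4^sB$ and $4^{-s}T_s=O(2^{-s}D+B)$. If such a stage with $s\ge2$ has begun, then $4^{s-1}B\le T$. The number of averaging stages in \eqref{eq:regretsum} is thus at most $\min\{s_0,1+\log_4(1+T/B)\}$. Their contribution to the sum is
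\begin{equation}\label{eq:phase1}
O\Big(D+B+B\ln\big(1+\min\{T/B,Kn\}\big)\Big).
\end{equation}

For $s>s_0$, the stage makes $N_sKH_s$ calls, each of duration $O(D+\kappa ms/\rho)$. Since $\kappa m/\rho=K^2n^2B$,
\[
4^{-s}T_s=O\big(s^22^{-s}(Kn)^3(D+B)\big).
\]
Moreover, $\sum_{s>s_0}s^22^{-s}=O(2^{-3s_0/4})=O((Kn)^{-3})$. All refinement stages together therefore contribute $O(D+B)$.

If $T>\max\{D,B\}$, the logarithm in \eqref{eq:phase1} is at least $\ln2$, and the whole sum is $O(\Phi(T))$. Otherwise $\Phi(T)\ge T\ln2$, and the bound $\mathcal R_j(T)\le2KG^2T/\mu$ from \eqref{eq:trivial} suffices.
\end{IEEEproof}

\section{Proof of the Lower Bound}\label{app:lower}
Let $a=G/(2\mu)$. For the losses in Theorem~\ref{thm:lower}, $\x^*$ is the mean of all $Kn$ records, and
\begin{equation}\label{eq:quadratic}
F(\x)-F(\x^*)=\frac{K\mu}2\|\x-\x^*\|^2.
\end{equation}
We treat the two terms of $\Phi$ separately. This suffices because the larger one is at least $\Phi/2$.

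\emph{The diameter term.} Take two nodes at distance $D$. Every node is at distance at least $D/2$ from one of them. So for one of the two, say $j$, the set $U$ of nodes at distance at least $D/2$ has $|U|\ge K/2$. Fix a vector $\xi$ of norm $a$. Let the records in $U$ be either all $\xi$ or all $-\xi$, and let all other records be zero. The two minimizers are $\pm|U|\xi/K$.

The model $\x_{j,t}$ depends only on nodes within distance $t-1$ of $j$. For $t\le\lceil D/2\rceil$, it therefore has the same distribution in both instances. By \eqref{eq:quadratic}, its expected error averaged over the two instances is at least $K\mu a^2/8$. One instance thus has expected regret at least $KG^2\min\{T,D\}/(64\mu)$.

\emph{The privacy term.} Fix a node $j$ and set its records to zero. Index the other $M=(K-1)n$ records by $r$. Draw $\boldsymbol\theta$ uniformly from $[-1,1]^m$. Given $\boldsymbol\theta$, draw independent vectors $X_1,\dots,X_M\in\{-1,1\}^m$ with independent coordinates and mean $\boldsymbol\theta$. Let record $r$ be $aX_r/\sqrt m$. This one distribution is used for all $t$, so the resulting bounds can be summed over time.

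Fix $t\ge0$. In the individual model, let $V=V_{j,t}$. In the collusion model, let $V$ also contain all signals transmitted in iterations $1,\dots,t$. In the latter case, the coalition $\mathcal V\setminus\{i\}$ can compute $V$ for each $i\ne j$: it recovers the signals of $i$ by subtracting its own signals from those received at a neighbor of $i$. In both models, \eqref{eq:cumulative} therefore shows that replacing one $X_r$ changes the distribution of $V$ by at most $\rho t$ in KL divergence.

Write $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$, and define
\[
\bar X=\frac1M\sum_rX_r,\quad \hat X=\E[\bar X\mid V],\quad e=\|\hat X-\bar X\|_{L^2},\quad
Z=\sum_r(X_r-\boldsymbol\theta),\quad \Psi=\E[Z\mid V,\boldsymbol\theta].
\]
We bound $\E\langle\hat X,Z\rangle$ from both sides.

For the uniform prior, $\E[\boldsymbol\theta\mid X]=M\bar X/(M+2)$ and $\E\|\bar X\|^2=m(M+2)/(3M)$. In particular, $\E[Z\mid X]=2M\bar X/(M+2)$. Since $V$ and $\boldsymbol\theta$ are independent given $X$,
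\begin{equation}\label{eq:corr-lower}
\E\langle\hat X,Z\rangle=\frac{2M}{M+2}\big(\E\|\bar X\|^2-e^2\big)\ge\frac{2m}3-2e^2.
\end{equation}
On the other hand, $\E\langle\boldsymbol\theta,Z\rangle=0$ and $\E\|\bar X-\boldsymbol\theta\|^2\le m/M$. Hence
\begin{equation}\label{eq:corr-upper}
\E\langle\hat X,Z\rangle=\E\langle\hat X-\boldsymbol\theta,\Psi\rangle\le\big(e+\sqrt{m/M}\big)\|\Psi\|_{L^2}.
\end{equation}

To bound $\Psi$, let $\Psi_r=\E[X_r-\boldsymbol\theta\mid V,\boldsymbol\theta]$. Then
\[
\E\|\Psi_r\|^2\le2\sum_{c=1}^mI(X_{r,c};V\mid\boldsymbol\theta)\le2I(X_r;V\mid\boldsymbol\theta)
\le2I(X_r;V\mid\boldsymbol\theta,X_{-r})\le2\rho t.
\]
The first step is Pinsker's inequality in each coordinate. The second and third use the conditional independence of the coordinates and of the records, respectively. The last uses convexity of the KL divergence and the bound for replacing one record.

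In the individual model, the triangle inequality gives $\|\Psi\|_{L^2}^2\le2M^2\rho t$.

In the collusion model, let $Z^{(i)}$ and $\Psi^{(i)}$ be the parts of $Z$ and $\Psi$ contributed by the records of node $i\ne j$. Given $\boldsymbol\theta$, the pairs (dataset, random draws) of different nodes are independent. Each transmitted signal is a function of one such pair and of earlier transmitted signals. Conditioning on these signals one at a time therefore preserves the independence. The rest of $V$ is a function of these signals and the pair of node $j$. So the $Z^{(i)}$ are independent given $(V,\boldsymbol\theta)$, and for $i\ne k$,
\[
\E\langle\Psi^{(i)},\Psi^{(k)}\rangle=\E\langle Z^{(i)},Z^{(k)}\rangle=0.
\]
Using the triangle inequality only within each node, we get $\|\Psi\|_{L^2}^2\le2(K-1)n^2\rho t$.

In both models, then, $\|\Psi\|_{L^2}^2\le2mt/B$. For $t\le MB/18$, inequalities \eqref{eq:corr-lower} and \eqref{eq:corr-upper} yield
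\[
\frac m3\le2e^2+e\sqrt{2mt/B}.
\]
One of the two terms on the right is at least $m/6$. In either case,
\[
e^2\ge\frac m{72}\cdot\frac B{B+t}.
\]

Now $\x^*=\frac{K-1}K\,a\bar X/\sqrt m$, the model $\x_{j,t+1}$ is a function of $V$, and the conditional mean minimizes squared error. By \eqref{eq:quadratic},
\[
\E[F(\x_{j,t+1})-F(\x^*)]\ge\frac{KG^2}{32\mu}\cdot\frac{e^2}m.
\]
Sum over the integers $0\le t<T'$, where $T'=\min\{T,MB/18\}$, and compare the sum with an integral. The expected regret, averaged over the random datasets, is at least
\[
\frac{KG^2}{2304\,\mu}\,B\ln(1+T'/B).
\]
Since $M\ge Kn/2$, concavity of the logarithm gives $\ln(1+T'/B)\ge\frac1{36}\ln(1+\min\{T/B,Kn\})$. Some fixed collection of datasets attains at least the average, which proves Theorem~\ref{thm:lower}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}
\emph{Private transmission of bits.} One node transmits at a time, according to a fixed schedule. We apply the power split of \cite{ZYK} to bits. To send $\mathbf b\in\{-1,1\}^m$, node $i$ transmits
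\[
\sqrt{\alpha P_i}\,\mathbf b+\sqrt{(1-\alpha)P_i}\,\boldsymbol\eta,\qquad
\boldsymbol\eta\sim\mathcal N(\mathbf0,\mathbf I),\qquad \alpha=\frac{\rho}{\rho+2m},
\]
with fresh noise each time. The expected energy is $mP_i$.

In the protocol below, $\mathbf b$ is a deterministic function of $\mathcal D_i$ and of previously received signals. Given all earlier signals, the transmission is thus a Gaussian mechanism of level at most $4\alpha m/(2(1-\alpha))=\rho$, whether or not earlier bits were decoded correctly. Composition and post-processing give the claim for coalitions.

At a neighbor, the ratio of noise power to signal power is at most $Q=(1+2m/\rho)(1+1/\Gamma)$ in each coordinate. After $L$ repetitions, the sign of the averaged signal gives the wrong bit with probability at most $e^{-L/(2Q)}$.

\emph{The protocol.} Node $1$ runs the recursion of Algorithm~\ref{alg:main} and communicates along a spanning tree. In every stage $s\ge1$, it obtains $\hat{\mathbf g}_k$ as follows.
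\begin{enumerate}
\item It rounds $\mathbf q_k$ with Euclidean error at most $\beta_s/(4\lambda_s)$, and the bits are forwarded down the tree. Node $i$ projects the decoded point onto $\Omega$ and obtains $\hat{\mathbf q}_i$.
\item Node $i$ computes a point $\hat{\mathbf p}_i$ within $\beta_s/(4\lambda_s)$ of $\mathbf p_i(\hat{\mathbf q}_i)$, and forms $\lambda_s(\hat{\mathbf q}_i-\hat{\mathbf p}_i)$.
\item These vectors are summed up the tree. Each partial sum is clipped to radius $2KG$ and rounded with error at most $\beta_s/4$. Node $1$ divides the total by $K$ and applies $\operatorname{clip}_G$.
\end{enumerate}
At the end of the stage, $\x^{(s)}$ is distributed as in item~1, and each node adopts the resulting point as its model. The initial models are $\mathbf0$.

\emph{Duration.} By \eqref{eq:trivial}, $\Omega$ has diameter at most $4G/\mu$, and it contains $\mathbf0$. All the roundings therefore need $J=O(s+\ln(Km))$ bits per coordinate. A step sends at most $2KmJ$ bits. Put $p_s=\beta_s^2/(16G^2)$ and
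\[
L=\lceil2Q\ln(2KmJ/p_s)\rceil=O\big(Q(s+\ln(Km))\big).
\]
Then the probability of any bit error in a step, or in the final distribution, is at most $p_s$.

For item~2 we use the center-of-gravity method in the affine hull of $\Omega$. After $l$ value and subgradient evaluations, its error on a continuous convex function is at most $(1-1/e)^{l/m}$ times the oscillation of that function on $\Omega$ \cite[Theorem~2.1]{Bubeck}. The objective in \eqref{eq:prox} has oscillation at most $12\lambda_sG^2/\mu^2$. By strong convexity, an objective error of $\beta_s^2/(32\lambda_s)$ suffices. The ratio of these quantities is $2^{O(s)}$, so $O(ms)$ evaluations of $f_i$ are enough. Each takes $n$ iterations, and the nodes compute in parallel. Stage $s$ therefore has duration
\[
T_s=O\Big(2^s\big[nms+KQ(s+\ln(Km))^2\big]\Big).
\]

\emph{Regret.} Suppose that no bit error occurs in a step. Since $\mathbf g_i$ is $\lambda_s$-Lipschitz, the vector formed at node $i$ is within $\beta_s/2$ of $\mathbf g_i(\mathbf q_k)$. The clipping of partial sums is then inactive, and $\|\mathbf e_k\|\le3\beta_s/4$. In all cases $\|\mathbf e_k\|\le2G$. Hence
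\[
\E\|\mathbf e_k\|^2\le\frac9{16}\beta_s^2+4G^2p_s\le\beta_s^2,
\]
and Lemma~\ref{lem:stage} applies. Distributing $\x^{(s)}$ adds at most $G\beta_s/(4\lambda_s)+2p_sG^2/\mu=O(E_s)$ to the expected error in $f$. The expected regret of every node is therefore $O\big((KG^2/\mu)\sum_{s\ge1}4^{-s}T_s\big)$. This series is $O(nm+KQ\ln^2(Km))$, which completes the proof.\hfill$\blacksquare$

\end{document}
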